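\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\step}[2]{\par\medskip\noindent\textit{Step #1: #2. --- }}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\dist}{dist}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\h}{{\mathrm h}}
\newcommand{\p}{{\mathrm p}}
\newcommand{\eu}{\mathrm e}
\newcommand{\iu}{\mathrm i}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\W}{\mathcal W}
\renewcommand{\epsilon}{\varepsilon}

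\title{Null-controllability of underactuated parabolic-transport systems\\ from measurable sets and at the critical time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear parabolic-transport systems of $d$ equations on the one-dimensional torus, with constant coefficients, nonzero transport speeds, and possibly fewer controls than equations. Koenig and Lissy showed that, if the control region is open and the time exceeds a critical value $T^*$, a spectral Kalman condition characterizes the null-controllability of $H^{4d(d-1)}$ data. We prove this equivalence for every control region of positive measure, and for $H^{d(d-1)}$ data. We then treat the time $T=T^*>0$, which had been left open. At this time, some $L^2$ data are never null-controllable. With one scalar control, all sufficiently regular data can be steered to zero by $L^2$ controls if and only if three conditions hold: the Kalman condition, a polynomial lower bound on the measure of the control region near the endpoints of its longest gaps, and the absence of a factor of the characteristic polynomial that propagates only at the slowest speed. With several controls, these conditions remain sufficient. They are also necessary if one asks, for every $k$, for controls of class $H^k_0$ in time. The main step recovers the Cauchy data of the adjoint system at the edge of a measurable set, on the whole time interval. We apply the results to systems of two equations, including the linearized compressible Navier--Stokes system.
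\end{abstract}

\section{Introduction}
\subsection{Context and earlier results}
Parabolic-transport systems couple equations with very different control properties. The heat equation is null-controllable in any time, from any set of positive measure \cite{LR95,AEWZ14}. A transport equation needs enough time for every characteristic to visit the control region. Both behaviours are present in the linearized compressible Navier--Stokes system and in the structurally damped wave equation with a moving control \cite{MRR13}; other models are listed in \cite[\S1.4]{BKL20}.

Beauchard, Koenig and Le Balc'h \cite{BKL20} studied general systems of this type on the torus, by adapting the spectral splitting of Lebeau and Zuazua \cite{LZ98}. They found the minimal control time $T^*$ when every equation is controlled, and treated some underactuated systems with a special structure. Koenig and Lissy \cite[Theorem~1]{KL} removed the structural assumptions: for an open control region and $T>T^*$, all data in $H^{4d(d-1)}$ are null-controllable if and only if a Kalman condition holds at every frequency.

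We address two restrictions of this theorem. The first is that the control region must be open, because the control is obtained by differentiating a regular fictitious control supported there. Measurable regions have been studied for each type of equation separately. For purely parabolic systems with zero order couplings, Chen and Le Balc'h \cite{CL26} extended the Kalman criterion of Lissy and Zuazua \cite{LZ19} to measurable sets. For transport and wave equations on the torus, see Niu, Wang and Xiang \cite{NWX25}.

The second restriction is the strict inequality $T>T^*$. The case $T=T^*$ is stated as an open problem in \cite[\S1.2.1]{BKL20} and in \cite[\S4.2]{KL}. Both articles use the extra time to control the parabolic frequencies and to remove a finite-dimensional defect. The abstract compactness-uniqueness theorem of Olive \cite{Olive26}, which extends that of \cite{KL}, also needs extra time to remove this defect. As we shall see, at time $T^*$ the defect may persist even under the Kalman condition.

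\subsection{The system and the control region}
Let $\T=\R/2\pi\Z$, $T>0$, $A,B,K\in\mathcal M_d(\R)$ and $M\in\mathcal M_{d,m}(\R)$. Throughout the article, $\omega\subset\T$ is a \emph{measurable set of positive measure}. We study
\begin{equation}\label{Syst}\tag{Sys}
\left\{\begin{array}{ll}
\partial_tf-B\partial_x^2f+A\partial_xf+Kf=Mu\one_\omega&\text{in }(0,T)\times\T,\\
f(0,\cdot)=f_0&\text{in }\T.
\end{array}\right.
\end{equation}
Denoting by $A'$ the upper left $d_\h\times d_\h$ block of $A$, we always assume that
\begin{gather}
d=d_\h+d_\p,\quad d_\h\geq1,\quad d_\p\geq1,\tag{H.1}\label{H1}\\
B=\begin{pmatrix}0&0\\0&D\end{pmatrix},\quad D\in\mathcal M_{d_\p}(\R),\tag{H.2}\\
\Re(\Sp(D))\subset(0,+\infty),\tag{H.3}\\
A'\text{ is diagonalizable and }\Sp(A')\subset\R,\tag{H.4}\\
\mu_*:=\min\{|\mu|:\mu\in\Sp(A')\}>0.\tag{H.5}\label{H5}
\end{gather}
The first four hypotheses are those of \cite{BKL20,KL}, and they make \eqref{Syst} well-posed in every $H^s(\T)^d$. When \eqref{H5} fails, the critical time of \cite{KL} is infinite and their Theorem~1 is empty.

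Let $F$ be the support of the measure $\one_\omega\diff x$. We call \emph{gaps} the connected components of $\T\setminus F$. Let $\ell(\omega)$ be the largest length of a gap, with $\ell(\omega)=0$ if there is none, and set
\[
T^*:=\ell(\omega)/\mu_*.
\]
For open $\omega$, these are the quantities defined in \cite{BKL20,KL}. The gaps of length $\ell(\omega)$ are called the \emph{longest gaps}. There are finitely many of them.

\subsection{Main results}
For $s,k\in\N=\{0,1,\dots\}$, we consider the following property.
\begin{quote}
$\NC(T,s,k)$: for every $f_0\in H^s(\T)^d$, there is $u\in H^k_0(0,T;L^2(\omega))^m$ such that the solution of \eqref{Syst} satisfies $f(T,\cdot)=0$.
\end{quote}
The case $k=0$ is that of controls in $L^2((0,T)\times\omega)^m$. For $\xi\in\CC$, set $B_\xi:=-\xi^2B-\iu\xi A-K$ and $[B_\xi|M]:=\begin{pmatrix}M&B_\xi M&\cdots&B_\xi^{d-1}M\end{pmatrix}$. The spectral Kalman condition is
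\begin{equation}\label{Kal}\tag{Kal}
\rank[B_n|M]=d\quad\text{for every }n\in\Z.
\end{equation}

\begin{theorem}\label{th-large}
Assume \eqref{H1}--\eqref{H5}. Let $\omega$ be measurable with $|\omega|>0$, and let $T>T^*$. Then $\NC(T,d(d-1),0)$ holds if and only if \eqref{Kal} holds.
\end{theorem}

Two more conditions appear at the critical time. We say that $x_0\in\T$ is a \emph{point of finite type} if there is $N\in\N$ such that $|\omega\cap(x_0-h,x_0+h)|\geq h^N$ for all small $h>0$. The geometric condition is
\begin{equation}\label{Geo}\tag{Geo}
\text{both endpoints of every longest gap are points of finite type.}
\end{equation}
Next, we say that a nonconstant polynomial $q\in\CC[\tau,\xi]$ is \emph{slow} if its homogeneous part of highest degree is $(\tau-\iu\mu_*\xi)^a(\tau+\iu\mu_*\xi)^b$ for some $a,b\in\N$. The algebraic condition is
\begin{equation}\label{Alg}\tag{Alg}
\det(\tau I-B_\xi)\text{ has no slow factor in }\CC[\tau,\xi].
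\end{equation}

\begin{theorem}\label{th-crit}
Assume \eqref{H1}--\eqref{H5}. Let $\omega$ be measurable with $|\omega|>0$ and $\ell(\omega)>0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The conditions \eqref{Kal}, \eqref{Geo} and \eqref{Alg} hold.
\item[(b)] For every $k\in\N$, there is $s\in\N$ such that $\NC(T^*,s,k)$ holds.
\end{enumerate}
They imply the next statement, and are equivalent to it if $m=1$.
\begin{enumerate}
\item[(c)] There is $s\in\N$ such that $\NC(T^*,s,0)$ holds.
\end{enumerate}
\end{theorem}

The exponent $s$ in Theorem~\ref{th-crit} has to depend on $\omega$, and it cannot be zero.

\begin{theorem}\label{th-geo}
Assume \eqref{H1}--\eqref{H5}, $|\omega|>0$ and $\ell(\omega)>0$. Let $s\in\N$ and suppose that $\NC(T,s,0)$ holds. Then $T\geq T^*$. If $T=T^*$, there is $c>0$ such that every endpoint $x_0$ of a longest gap satisfies
\[
|\omega\cap(x_0-h,x_0+h)|\geq ch^{2s}\quad\text{for all small }h>0.
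\]
In particular, $\NC(T^*,0,0)$ is false, whatever the matrix $M$.
\end{theorem}

\begin{remark}
\begin{itemize}
\item Condition \eqref{Geo} holds for finite unions of intervals. It fails for some open sets, such as $\bigcup_{j\geq2}(2^{-j},2^{-j}+2^{-j^2})$.
\item Condition \eqref{Alg} involves neither $M$ nor $\omega$. It holds if $\det(\tau I-B_\xi)$ is irreducible, and it fails if a transport equation of speed $\pm\mu_*$ is decoupled from the other equations. Controllability at time $T^*$ is therefore an effect of the coupling.
\item If $\rank M=d$, the proof of Theorem~\ref{th-large} gives $\NC(T,0,0)$ for $T>T^*$. This extends the positive part of \cite[Theorem~2]{BKL20} to measurable sets.
\item The necessity of \eqref{Kal} and of $T\geq T^*$ is due to \cite{KL}. The new part of Theorem~\ref{th-geo} is the case $T=T^*$.
\end{itemize}
\end{remark}

\subsection{Scope, method and organization of the article}
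We do not claim that the exponents $s$ are optimal. One case is also left undecided: $L^2$ controls at time $T^*$, when $m\geq2$, \eqref{Kal} and \eqref{Geo} hold, and \eqref{Alg} fails. There we only prove controllability up to finite codimension (Remark~\ref{rk-codim}). Proposition~\ref{prop-two-controls} shows that both answers occur in this case, with the same characteristic polynomial and the same $M$ and $\omega$.

We work on the adjoint system. From \cite{LZ98,BKL20} we take the splitting into low, parabolic and hyperbolic frequencies, and the idea of observing the parabolic part in a negative Sobolev norm. Identity \eqref{eq-bezout} below is a dual form of the algebraic solvability of \cite{KL}. Compact terms are removed as in \cite{BLR92}.

The difficulty at time $T^*$ is that the hyperbolic part must be observed up to the initial time of the adjoint system, where the parabolic part is only bounded by $\eu^{C/t}$. We treat $x$ as the evolution variable. We first show that the observation on $\omega$ bounds the Cauchy data on $(0,T)\times\{x_0\}$, with a finite loss of derivatives, at every point $x_0$ of finite type. We then separate the parabolic and hyperbolic parts of these data by factoring the characteristic polynomial for large \emph{time} frequencies. Finally, Holmgren's theorem shows that an unobservable solution is concentrated at finitely many points at time $T^*/2$, and this produces a slow factor.

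Section~\ref{sec-prelim} collects notations and preliminary results. Section~\ref{sec-pos} proves the positive results, and Section~\ref{sec-neg} the necessary conditions. Section~\ref{sec-two} deals with systems of two equations. Appendix~\ref{app} contains a decomposition of test functions used in Section~\ref{ssec-trace}.

\section{Notations and preliminary results}\label{sec-prelim}
All functions are complex-valued; for real data, the real part of a control is again a control. We identify subsets of $\T$ with periodic subsets of $\R$. We write $c_n(w)$ for the Fourier coefficients of $w$, and $D_x=-\iu\partial_x$. The constants $C,c>0$ may change from line to line, and never depend on the solution under consideration.

\subsection{The adjoint system}
Set $L(\xi):=-\xi^2B^*+\iu\xi A^*-K^*$, so that $L(n)=B_n^*$ for $n\in\Z$. The adjoint system and its observation are
\begin{equation}\label{eq-adj}
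\partial_tg=L(D_x)g,\qquad y:=M^*g.
\end{equation}
A solution is called \emph{elementary} if it has finitely many nonzero Fourier modes. If $f$ solves \eqref{Syst} and $g$ is a smooth solution of \eqref{eq-adj}, then
\begin{equation}\label{eq-dual}
\langle f(T),g(0)\rangle=\langle f_0,g(T)\rangle+\int_0^T\!\!\int_\omega u(T-t,x)\cdot\overline{y(t,x)}\diff x\diff t.
\end{equation}
The norm dual to that of $H^k_0(0,T;L^2(\omega))$ is
\[
\|y\|_k:=\Big(\int_\omega\|y(\cdot,x)\|_{H^{-k}(0,T)}^2\diff x\Big)^{1/2}.
\]
By the usual duality lemma \cite[Lemma~2.48]{Coron07}, $\NC(T,s,k)$ is equivalent to the inequality
\begin{equation}\label{eq-obs}
\|g(T)\|_{H^{-s}}\leq C\|y\|_k
\end{equation}
for all elementary solutions or, by density, for all smooth solutions. If $\rank[B_n|M]<d$ and $0\neq v\in\ker[B_n|M]^*$, the solution $\eu^{tL(n)}v\,\eu^{\iu nx}$ has $y=0$. Hence \eqref{Kal} is necessary for every property $\NC(T,s,k)$.

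For $\varphi\in C_c^\infty(0,T)$, we set $y_\varphi(x):=\int_0^Ty(t,x)\varphi(t)\diff t$. Note that
\begin{equation}\label{eq-yphi}
\|y_\varphi\|_{L^2(\omega)}\leq\|\varphi\|_{H^k}\|y\|_k.
\end{equation}

Let $p(\tau,\xi):=\det(\tau I-L(\xi))=\det(\tau I-B_{-\xi})$. Condition \eqref{Alg} is equivalent to the absence of a slow factor of $p$. The first $d_\h$ rows of $\tau I-L(\xi)$ have degree one and the others have degree two. Keeping the leading part of each row, we see that $p$ has total degree $r:=d_\h+2d_\p$ and principal part
\begin{equation}\label{eq-principal}
\det(D)\,\xi^{2d_\p}\det(\tau I-\iu\xi A').
\end{equation}
By the Cayley--Hamilton theorem, $p(\partial_t,D_x)y=0$. By \eqref{H5}, the coefficient of $\xi^r$ in $p$ is nonzero, so this equation has the form
\begin{equation}\label{eq-sideways}
\partial_x^ry=\sum_{j<r,\ j+l\leq r}\alpha_{jl}\,\partial_t^l\partial_x^jy,\qquad\alpha_{jl}\in\CC.
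\end{equation}

\subsection{Parabolic and hyperbolic frequencies}
The next statement is \cite[Propositions~5--7 and~9]{BKL20}, applied to $(B^*,-A^*,K^*)$ with $z=\iu/\xi$.

\begin{prop}\label{prop-spec}
There are matrix-valued functions $P^\p$ and $P_\mu,R_\mu$, $\mu\in\Sp(A')$, holomorphic in $1/\xi$ near $\xi=\infty$, with the following properties. The matrices $P^\p(\xi)$ and $P_\mu(\xi)$ are projections that commute with $L(\xi)$. Their sum is $I$ and their pairwise products vanish. Moreover, $P^\p(\infty)=\big(\begin{smallmatrix}0&0\\0&I\end{smallmatrix}\big)$,
\[
L(\xi)P_\mu(\xi)=\iu\mu\xi P_\mu(\xi)+R_\mu(\xi),
\]
and there is $c_\p>0$ such that, for $t\geq0$ and $n\in\Z$ with $|n|$ large,
\begin{equation}\label{eq-dissip}
|\eu^{tL(n)}P^\p(n)|\leq C\eu^{-c_\p tn^2}.
\end{equation}
\end{prop}

As $|\xi|\to\infty$ in $\CC$, the eigenvalues of $L(\xi)$ on $\range P_\mu(\xi)$ are thus $\iu\mu\xi+O(1)$. Those on $\range P^\p(\xi)$ have modulus comparable to $|\xi|^2$, because $D$ is invertible.

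We fix a large integer $n_0$, depending only on $A,B,K,M$. A solution of \eqref{eq-adj} splits into solutions
\[
g=g^0+g^\p+g^\h,\qquad g^\h=\sum_\mu g_\mu.
\]
Here $g^0$ collects the modes $|n|\leq n_0$, while $g^\p$ and $g_\mu$ are obtained by applying $P^\p(n)$ and $P_\mu(n)$ to the modes $|n|>n_0$. We split $y$ in the same way. Note that
\begin{equation}\label{eq-hyp}
c_n(g_\mu(t))=\eu^{\iu\mu nt}\eu^{tR_\mu(n)}c_n(g_\mu(0)).
\end{equation}
Since the speeds are nonzero, time and space derivatives have the same strength on $g^\h$.

\begin{lemma}\label{lem-hyp}
Let $\mu\neq0$, $k\in\N$, and let $(\phi_n)$ be a family of scalar or matrix-valued functions that is bounded in $C^k([0,T])$. Then $U(t,x)=\sum_{n\neq0}\eu^{\iu n(x+\mu t)}\phi_n(t)c_n(w)$ satisfies
\[
\|U\|_{L^2(\T;H^{-k}(0,T))}\leq C\|w\|_{H^{-k}},\qquad
\sup_{x\in\T}\|U(\cdot,x)\|_{H^{-k}(0,T)}\leq C\|w\|_{H^{-k+3/4}}.
\]
\end{lemma}
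\begin{proof}
Integrating by parts $k$ times against a test function gives $\|\eu^{\iu\mu nt}\phi_n\|_{H^{-k}(0,T)}\leq C|n|^{-k}$. The first bound follows from Parseval's identity. The second follows from the Cauchy--Schwarz inequality, since $\sum|n|^{-3/2}<\infty$.
\end{proof}

In particular, for $j,l,k\in\N$,
\begin{equation}\label{eq-hyp-bounds}
\|y^\h\|_k\leq C\|g^\h(0)\|_{H^{-k}},\qquad
\sup_x\|\partial_t^l\partial_x^jg^\h(\cdot,x)\|_{H^{-k}(0,T)}\leq C\|g^\h(0)\|_{H^{j+l-k+3/4}}.
\end{equation}

\subsection{A quantitative form of the Kalman condition}
\begin{lemma}\label{lem-kal}
Assume that $\rank[B_n|M]=d$ for at least one $n\in\Z$. There are a scalar polynomial $\Delta\neq0$ and polynomial matrices $Q_j$ such that
\begin{equation}\label{eq-bezout}
\Delta(\xi)I=\sum_{j<d}Q_j(\xi)M^*L(\xi)^j.
\end{equation}
If $n_0$ is large enough, then for $|n|>n_0$, $\mu\in\Sp(A')\cup\{0\}$ and $v\in\CC^d$,
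\begin{equation}\label{eq-kal-loss}
|v|\leq C|n|^{d(d-1)}\sum_{j<d}|M^*(L(n)-\iu\mu n)^jv|.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal V_j$ be the span, over the field $\CC(\xi)$, of the rows of the matrices $M^*(L(\xi)-\iu\mu\xi)^l$, $l\leq j$. It does not depend on $\mu$, and $\dim\mathcal V_{d-1}=d$ by assumption. The sequence $(\mathcal V_j)$ is stationary as soon as two consecutive terms agree, so $\dim\mathcal V_j\geq j+1$ for $j<d$. We can therefore select $d$ independent rows, of degrees at most $0,2,\dots,2(d-1)$ respectively. They form a square matrix whose determinant is a nonzero polynomial and whose adjugate has degree at most $d(d-1)$. Cramer's rule gives \eqref{eq-kal-loss} and, for $\mu=0$, \eqref{eq-bezout}.
\end{proof}

\section{Null-controllability from a measurable set}\label{sec-pos}
In this section we assume \eqref{Kal}. Solutions of \eqref{eq-adj} are elementary unless stated otherwise.

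\subsection{Observability of the parabolic frequencies}
We use the Lebeau--Robbiano method \cite{LR95} in the direct form of Miller \cite{Miller10}. Its combination with a Kalman estimate that is polynomial in the frequency follows \cite{LZ19}; see also \cite{CL26}. We give the proof because we need negative norms in time.

\begin{prop}\label{prop-par}
For $j,k\in\N$, there is $C>0$ such that $\|g^\p(t)\|_{H^j}\leq C\eu^{C/t}\|y^\p\|_k$ for $0<t\leq T$.
\end{prop}
\begin{proof}
By \eqref{eq-dissip}, it suffices to treat $j=0$ and $t\leq t_0:=\min(1,T)$. Let $I_t=(3t/4,t)$.

\step{1}{One frequency} Let $|n|>n_0$, $v=c_n(g^\p(3t/4))$ and $\theta=t/(4n^2)$. The function $z(t')=M^*\eu^{t'\theta L(n)}v$ solves the scalar differential equation given by the characteristic polynomial of $\theta L(n)$. This polynomial is monic of degree $d$, and its coefficients are bounded independently of $n$ and $t$. By compactness in the coefficients and in the normalized Cauchy data, followed by a change of scale,
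\[
\sum_{l<d}|z^{(l)}(0)|\leq C\|z\|_{H^{-k}(0,1)}\leq C\theta^{-k-1/2}\|c_n(y^\p)\|_{H^{-k}(I_t)}.
\]
Since $z^{(l)}(0)=\theta^lM^*L(n)^lv$, estimate \eqref{eq-kal-loss} yields $|v|\leq C(|n|/t)^C\|c_n(y^\p)\|_{H^{-k}(I_t)}$.

\step{2}{Finitely many frequencies} The Tur\'an--Nazarov inequality \cite{Nazarov93} states that a trigonometric polynomial $w$ with $l$ terms satisfies $\sup_\T|w|\leq(C/|E|)^{l-1}\sup_E|w|$ for every $E\subset\T$ of positive measure. Take for $E$ the subset of $\omega$ where $|w|^2\leq2\|w\|_{L^2(\omega)}^2/|\omega|$, whose measure is at least $|\omega|/2$. We obtain $\|w\|_{L^2(\T)}\leq\eu^{CN}\|w\|_{L^2(\omega)}$ if $w$ has degree at most $N$, with $N\geq1$. By expansion in an orthonormal basis, this also holds for coefficients in the Hilbert space $H^{-k}(I_t)^m$. With Step~1, the part $g^\p_{\leq N}$ of $g^\p$ with frequencies $|n|\leq N$ satisfies
\[
\|g^\p_{\leq N}(t)\|_{L^2}\leq C\eu^{CN}t^{-C}\|M^*g^\p_{\leq N}\|_{L^2(\omega;H^{-k}(I_t))}.
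\]

\step{3}{Conclusion} Let $a(t)=\|g^\p(t)\|_{L^2}$. On $[3t/4,t]$, the norm of $g^\p-g^\p_{\leq N}$ is at most $C\eu^{-c_\p N^2t/4}a(t/2)$. Taking $N=\beta/t$ with $\beta\geq1$, we get
\[
a(t)\leq\eu^{C_0\beta/t}\big(\|y^\p\|_k+\eu^{-c_\p\beta^2/(4t)}a(t/2)\big),
\]
where $C_0$ does not depend on $\beta$ or $t$. For $\beta$ large, the function $b(t)=\eu^{-C_0\beta/t}a(t)$ therefore satisfies $b(t)\leq\|y^\p\|_k+\frac12b(t/2)$ on $(0,t_0]$. As $b$ is bounded, $b\leq2\|y^\p\|_k$.
\end{proof}

For integers $\sigma\geq k$, we introduce
\[
\W_{k,\sigma}(g):=\|y\|_k+\|g^\h(0)\|_{H^{-\sigma}}+\|g^0(0)\|_{L^2}.
\]
Since $y^\p=y-y^\h-y^0$, estimate \eqref{eq-hyp-bounds} gives $\|y^\p\|_\sigma\leq C\W_{k,\sigma}(g)$. Hence, for every $j\in\N$,
\begin{equation}\label{eq-par-W}
\|g^\p(t)\|_{H^j}\leq C\eu^{C/t}\W_{k,\sigma}(g),\qquad0<t\leq T.
\end{equation}

\subsection{Unique continuation and removal of compact terms}
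We call \emph{symbol} a vector-valued function that is holomorphic for large $|\xi|$ and has at most a pole at infinity.

\begin{lemma}\label{lem-symbol}
Let $x_1,\dots,x_J\in\T$ be distinct and let $a_1,\dots,a_J$ be symbols. Let $w$ be a distribution with $c_n(w)=\sum_j\eu^{-\iu nx_j}a_j(n)$ for large $|n|$. If $w$ is smooth near $x_1$, then $a_1=0$.
\end{lemma}
\begin{proof}
For every $l\in\Z$, the distribution $\sum_{n\neq0}n^l\eu^{\iu nx}$ is a polynomial on $(0,2\pi)$. Expanding $a_j$ in powers of $n$ to an arbitrary order, we see that $w_j=\sum_{|n|\text{ large}}a_j(n)\eu^{\iu n(x-x_j)}$ is smooth away from $x_j$. Thus $w_1$ is smooth on all of $\T$. So $a_1(n)$ decays faster than any power of $|n|$, and the Laurent series of $a_1$ vanishes.
\end{proof}

Let $s\in\N$, and let $g\in C((0,T);H^{-s}(\T)^d)$ be a solution of \eqref{eq-adj}, with no condition as $t\to0$. Then $g^0$ and $g^\p$ are smooth on $(0,T)\times\T$, and $g^\h$ extends to $t=0$ by \eqref{eq-hyp}. By \eqref{eq-hyp-bounds}, the map $x\mapsto y(\cdot,x)$ is of class $C^j$ with values in $H^{-s-j-1}_{\mathrm{loc}}(0,T)^m$, for every $j$. In particular, the functions $y_\varphi$ are smooth.

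\begin{prop}\label{prop-uc}
Assume either that $T>T^*$, or that $T=T^*$ and \eqref{Alg} holds. Let $g\in C((0,T);H^{-s}(\T)^d)$ solve \eqref{eq-adj}. If $y_\varphi=0$ almost everywhere on $\omega$ for every $\varphi\in C_c^\infty(0,T)$, then $g=0$.
\end{prop}
\begin{proof}
\step{1}{Propagation from $F$} We claim that
\begin{equation}\label{eq-diamond}
y=0\quad\text{in the open set }\{(t,x):\dist(x,F)<\mu_*\min(t,T-t)\}.
\end{equation}
We use the following form of Holmgren's theorem \cite[Theorem~8.6.8]{Hormander}. Let $\Omega_1\subset\Omega_2$ be convex open subsets of $\R^2$, and let $P$ be a differential operator with constant coefficients. If every characteristic line that meets $\Omega_2$ also meets $\Omega_1$, then a distribution solution of $Pw=0$ in $\Omega_2$ that vanishes in $\Omega_1$ is zero.

Each smooth function $y_\varphi$ vanishes on $F$. Since $F$ has no isolated point, so do all its derivatives. Let $x_0\in F$, and view $y$ as a distribution on $(0,T)\times\R$. All the traces $\partial_x^jy(\cdot,x_0)$ vanish, so $\one_{x>x_0}y$ is annihilated by $p(\partial_t,D_x)$. By \eqref{eq-principal}, the characteristic lines are the level sets of $t$ and of $x+\mu t$, $\mu\in\Sp(A')$. As $|\mu|\geq\mu_*$, the theorem applies with
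\[
\Omega_1=(0,T)\times(-\infty,x_0),\qquad\Omega_2=\{0<t<T,\ x-x_0<\mu_*\min(t,T-t)\}.
\]
The symmetric argument applies to $\one_{x<x_0}y$. This proves \eqref{eq-diamond}.

\step{2}{The state at time $T/2$} Let $X=\{x\in\T:\dist(x,F)\geq\mu_*T/2\}$. This set is empty if $T>T^*$. If $T=T^*$, it consists of the midpoints of the longest gaps. By \eqref{eq-diamond}, each distribution $\partial_t^jy(T/2)=M^*L(D_x)^jg(T/2)$ is supported in $X$. By \eqref{eq-bezout}, so is $\Delta(D_x)g(T/2)$, which is therefore a finite sum of derivatives of Dirac masses. Hence there are rational functions $V_x\in\CC(\xi)^d$ such that
\begin{equation}\label{eq-Vx}
c_n(g(T/2))=\sum_{x\in X}\eu^{-\iu nx}V_x(n)\quad\text{for large }|n|.
\end{equation}

\step{3}{Only the slowest speeds occur} Suppose that $T=T^*$. Since $g^\p(T/2)$ is smooth, Lemma~\ref{lem-symbol} gives $P^\p V_x=0$ for every $x\in X$. Thus, for small $\theta>0$ and large $|n|$,
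\[
c_n(y(T/2+\theta))=\sum_{x\in X}\sum_\mu\eu^{-\iu n(x-\mu\theta)}M^*\eu^{\theta R_\mu(n)}P_\mu(n)V_x(n).
\]
For small $\theta>0$, the points $x-\mu\theta$ are distinct, and \eqref{eq-diamond} shows that $y(T/2+\theta)$ is supported within distance $\mu_*\theta$ of $X$. If $|\mu|>\mu_*$, the point $x-\mu\theta$ lies outside this support, and Lemma~\ref{lem-symbol} gives $M^*\eu^{\theta R_\mu}P_\mu V_x=0$. Expanding in $\theta$, we get $M^*R_\mu^jP_\mu V_x=0$ for every $j$. By \eqref{eq-kal-loss}, the symbol $P_\mu V_x$ vanishes at all large integers, hence identically. So, for large $|\xi|$,
\begin{equation}\label{eq-slow-space}
V_x(\xi)\in\bigoplus_{|\mu|=\mu_*}\range P_\mu(\xi).
\end{equation}

\step{4}{Conclusion} Suppose that $V_x\neq0$ for some $x\in X$. Let $q\in\CC(\xi)[\tau]$ be the monic polynomial of least degree $l\geq1$ such that $q(L(\xi),\xi)V_x(\xi)=0$. It divides $p$, which is monic in $\tau$. By Gauss's lemma, $q$ belongs to $\CC[\tau,\xi]$ and divides $p$ in this ring.

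For all but finitely many $\xi$, the vectors $L(\xi)^jV_x(\xi)$, $j<l$, are independent. Then $q(\cdot,\xi)$ is the characteristic polynomial of $L(\xi)$ on their span. By \eqref{eq-slow-space}, its roots are $\pm\iu\mu_*\xi+O(1)$. It follows that $q$ has total degree $l$, and that the roots $\zeta$ of $\lim_{\xi\to\infty}\xi^{-l}q(\zeta\xi,\xi)$ belong to $\{\pm\iu\mu_*\}$. So $q$ is slow, which contradicts \eqref{Alg}.

In both cases, \eqref{eq-Vx} now shows that $g(T/2)$ is a trigonometric polynomial. The functions $M^*L(D_x)^jg(T/2)$ are smooth and supported in a finite set, so they vanish. That is,
\begin{equation}\label{eq-uc-end}
c_n(g(T/2))\in\ker[B_n|M]^*\quad\text{for every }n\in\Z.
\end{equation}
By \eqref{Kal}, every Fourier mode of $g$ vanishes at time $T/2$, hence at all times.
\end{proof}

Suppose that for each $|n|>n_0$ we are given a Hermitian norm $|\cdot|_n$ on $\bigoplus_\mu\range P_\mu(n)$. We set
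\[
\mathcal N(g)^2=\sum_{|n|>n_0}|c_n(g^\h(0))|_n^2,\qquad
\mathcal N'(g)^2=\sum_{|n|>n_0}|n|^{-1/2}|c_n(g^\h(0))|_n^2.
\]

\begin{lemma}\label{lem-compact}
Assume either that $T>T^*$, or that $T=T^*$ and \eqref{Alg} holds. Let $s,k\in\N$. Suppose that $|v|_n\geq c|n|^{-s}|v|$, and that all elementary solutions satisfy
\begin{equation}\label{eq-relaxed}
\mathcal N(g)\leq C\big(\|y\|_k+\mathcal N'(g)+\|g^0(0)\|_{L^2}\big).
\end{equation}
Then $\NC(T,s,k)$ holds.
\end{lemma}
\begin{proof}
Let $\sigma=\max(s,k)$. By \eqref{eq-hyp} and \eqref{eq-par-W}, inequality \eqref{eq-obs} follows from
\[
\mathcal N(g)+\|g^0(0)\|_{L^2}\leq C\|y\|_k.
\]
If this fails, there are elementary solutions $g_j$ whose left-hand side equals $1$ and such that $\|y_j\|_k\to0$. A subsequence is Cauchy for the seminorm $\mathcal N'(g)+\|g^0(0)\|_{L^2}$. By \eqref{eq-relaxed} it is Cauchy for $\mathcal N$, hence for $\W_{k,\sigma}$. By \eqref{eq-hyp} and \eqref{eq-par-W}, it converges in $C([\epsilon,T];H^{-s}(\T)^d)$ for every $\epsilon>0$. The limit $g$ solves \eqref{eq-adj}, and it is nonzero because $\mathcal N(g)+\|g^0(0)\|_{L^2}=1$.

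Let $\varphi\in C_c^\infty(0,T)$. By Lemma~\ref{lem-hyp} and \eqref{eq-par-W}, $(y_j)_\varphi\to y_\varphi$ in $L^2(\T)^m$. By \eqref{eq-yphi}, $y_\varphi=0$ almost everywhere on $\omega$. This contradicts Proposition~\ref{prop-uc}.
\end{proof}

\subsection{Times larger than the critical time}
\begin{proof}[Proof of Theorem~\ref{th-large}]
We have seen that \eqref{Kal} is necessary. For the converse, we apply Lemma~\ref{lem-compact} with $k=0$ and
\[
|v|_n^2=\sum_\mu\sum_{j<d}|M^*R_\mu(n)^jP_\mu(n)v|^2.
\]
Applying \eqref{eq-kal-loss} to each $P_\mu(n)v$ gives $|v|_n\geq c|n|^{-d(d-1)}|v|$. If $\rank M=d$, the terms $j=0$ even give $|v|_n\geq c|v|$. It remains to prove \eqref{eq-relaxed}. Choose $\epsilon>0$ with $T-\epsilon>T^*$, and set $Q=(\epsilon,T)\times\omega$.

\step{1}{Reduction to travelling waves} Let $w_{\mu,j}=M^*R_\mu(D_x)^jg_\mu(0)$, so that $\mathcal N(g)^2$ is a constant multiple of $\sum\|w_{\mu,j}\|_{L^2}^2$. By the Cayley--Hamilton theorem,
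\[
\eu^{tR_\mu(\xi)}=\sum_{j<d}\phi_{\mu,j}(t,\xi)R_\mu(\xi)^j,
\]
where $\phi_{\mu,j}(\cdot,\xi)$ solves $\det(\partial_t-R_\mu(\xi))\phi=0$ with $\phi^{(l)}(0)=\delta_{jl}$ for $l<d$. These functions are holomorphic in $(t,1/\xi)$, and
\[
y^\h(t,x)=\sum_{\mu,j}\sum_{|n|>n_0}\eu^{\iu n(x+\mu t)}\phi_{\mu,j}(t,n)c_n(w_{\mu,j}).
\]
Set $Y_\mu(t,x)=\sum_j\phi_{\mu,j}(t,\infty)w_{\mu,j}(x+\mu t)$. Lemma~\ref{lem-hyp} and Parseval's identity give
\begin{equation}\label{eq-Y}
\|y^\h\|_1+\Big\|y^\h-\sum_\mu Y_\mu\Big\|_{L^2(Q)}\leq C\mathcal N'(g).
\end{equation}

\step{2}{One speed} We have
\[
\|Y_\mu\|_{L^2(Q)}^2=\int_\T\int_\epsilon^T\one_\omega(z-\mu t)\Big|\sum_{j<d}\phi_{\mu,j}(t,\infty)w_{\mu,j}(z)\Big|^2\diff t\diff z.
\]
Since $|\mu|(T-\epsilon)>\ell(\omega)$, the set $\{t\in(\epsilon,T):z-\mu t\in\omega\}$ has positive measure for every $z$. The functions $\phi_{\mu,j}(\cdot,\infty)$, $j<d$, are analytic and linearly independent, so their Gram matrix on this set is positive definite. This matrix is continuous in $z\in\T$, by continuity of translations in $L^1$. Hence $\|Y_\mu\|_{L^2(Q)}^2\geq c\sum_j\|w_{\mu,j}\|_{L^2}^2$.

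\step{3}{Two distinct speeds} If $\mu\neq\nu$, the linear change of variables $(z,z')=(x+\mu t,x+\nu t)$ and periodization give
\[
\int_QY_\mu\cdot\overline{Y_\nu}=\sum_{j,l}\iint_{\T^2}\kappa_{jl}(z,z')\,w_{\mu,j}(z)\cdot\overline{w_{\nu,l}(z')}\diff z\diff z',\qquad\kappa_{jl}\in L^\infty(\T^2).
\]
Approximating $\kappa_{jl}$ in $L^2(\T^2)$ by trigonometric polynomials, we bound this by $\eta\mathcal N(g)^2+C_\eta\mathcal N'(g)^2$ for any $\eta>0$. With Step~2 and \eqref{eq-Y}, we obtain
\[
\mathcal N(g)\leq C\big(\|y^\h\|_{L^2(Q)}+\mathcal N'(g)\big).
\]
For the wave equation, a weak observability estimate of this kind is \cite[Proposition~5.3]{NWX25}.

\step{4}{Conclusion} By Proposition~\ref{prop-par} and \eqref{eq-Y},
\[
\|y^\p\|_{L^2(Q)}\leq C\|y^\p\|_1\leq C\big(\|y\|_0+\mathcal N'(g)+\|g^0(0)\|_{L^2}\big).
\]
The same bound then holds for $y^\h=y-y^\p-y^0$ in $L^2(Q)$, and \eqref{eq-relaxed} follows.
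\end{proof}

\subsection{Cauchy data at a point of finite type}\label{ssec-trace}
At the critical time, we can no longer discard an interval $(0,\epsilon)$. The next estimate holds on all of $(0,T)$, despite the factor $\eu^{C/t}$ in \eqref{eq-par-W}. It is essential that $k_1$ does not depend on $\sigma$.

\begin{prop}\label{prop-trace}
Let $x_0$ be a point of finite type and let $k\in\N$. There is $k_1\in\N$ such that, for every integer $\sigma\geq k$ and all $j,l\in\N$,
\[
\|\partial_t^l\partial_x^jy(\cdot,x_0)\|_{H^{-k_1-j-l}(0,T)}\leq C\,\W_{k,\sigma}(g),
\]
where $C$ may depend on $\sigma$, $j$ and $l$.
\end{prop}
\begin{proof}
Write $\W=\W_{k,\sigma}(g)$. By repeated use of \eqref{eq-sideways}, it suffices to bound $\partial_x^jy(\cdot,x_0)$ in $H^{-k_1}(0,T)$ for $j<r$. Let $J=[x_0-h,x_0+h]$, where $h\leq1$ is small enough that $|\omega\cap J|\geq h^N$.

\step{1}{Interpolation} We claim that every $w\in C^r(J)$ satisfies
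\begin{equation}\label{eq-lagrange}
\max_{j<r}h^j\sup_J|w^{(j)}|\leq Ch^{-Nr}\|w\|_{L^2(\omega\cap J)}+Ch^r\sup_J|w^{(r)}|.
\end{equation}
Arguing on each real component, we may assume that $w$ is real-valued. The subset of $\omega\cap J$ where $|w|^2\leq2h^{-N}\|w\|_{L^2(\omega\cap J)}^2$ has measure at least $h^N/2$. It therefore contains $r$ points at mutual distances at least $h^N/(4r)$. Let $\Lambda$ be the Lagrange interpolation polynomial of $w$ at these points. The explicit formula for $\Lambda$ gives $h^j\sup_J|\Lambda^{(j)}|\leq Ch^{-Nr}\|w\|_{L^2(\omega\cap J)}$. By Rolle's theorem, $(w-\Lambda)^{(j)}$ has a zero in $J$ for every $j<r$. Hence $\sup_J|(w-\Lambda)^{(j)}|\leq(2h)^{r-j}\sup_J|w^{(r)}|$, which proves \eqref{eq-lagrange}.

\step{2}{A recursion on the test function} For $\varphi\in C_c^\infty(0,T)$, set
\[
S(\varphi)=\max_{j<r}h^j\sup_J|\partial_x^jy_\varphi|.
\]
In \eqref{eq-sideways} we have $r-j\geq\max(1,l)$, so
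\[
h^r\sup_J|\partial_x^ry_\varphi|\leq ChS(\varphi)+C\sum_{l=1}^rh^lS(\varphi^{(l)}).
\]
We insert this in \eqref{eq-lagrange} and use \eqref{eq-yphi}. For small $h$, the term $ChS(\varphi)$ is absorbed, and
\[
S(\varphi)\leq C_1h^{-Nr}\|\varphi\|_{H^k}\W+C_1\sum_{l=1}^rh^lS(\varphi^{(l)}),
\]
with $C_1\geq1$ independent of $h$ and $\varphi$. Set $C_2=2rC_1$ and $S_i=(C_2h)^iS(\varphi^{(i)})$. Applying the last inequality to $\varphi^{(i)}$, we get
\begin{equation}\label{eq-rec}
S_i\leq C_1h^{-Nr}(C_2h)^i\|\varphi^{(i)}\|_{H^k}\W+\tfrac12\max_{1\leq l\leq r}S_{i+l}.
\end{equation}

\step{3}{Test functions at one scale} We say that $\varphi\in C_c^\infty(0,T)$ is \emph{$\epsilon$-regular} if
\begin{equation}\label{eq-regular}
\varphi=0\text{ on }(0,\epsilon)\quad\text{and}\quad\|\varphi^{(i)}\|_{L^2}\leq\epsilon^{-6i}\text{ for }0\leq i\leq2\epsilon^{-2}.
\end{equation}
Let $\varphi$ be such a function. Take $h=\epsilon^6/(2C_2)$ and $i_*=\lfloor\epsilon^{-2}\rfloor$. Assume that $\epsilon$ is so small that Step~2 applies and $2r+\sigma\leq\epsilon^{-2}$.

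For $i<i_*$, the first term on the right of \eqref{eq-rec} is at most $C\epsilon^{-6(Nr+k)}\W$. For $i_*\leq i<i_*+r$, we use \eqref{eq-hyp-bounds} and \eqref{eq-par-W} instead. They give $S(\varphi^{(i)})\leq C\eu^{C/\epsilon}\|\varphi^{(i)}\|_{H^{\sigma+r}}\W$, hence
\[
S_i\leq C\,2^{-i_*}\epsilon^{-6(\sigma+r)}\eu^{C/\epsilon}\W\leq C\W.
\]
Taking the maximum of \eqref{eq-rec} over $i<i_*$, we deduce that $\max_{i<i_*}S_i\leq C\epsilon^{-6(Nr+k)}\W$. In particular,
\begin{equation}\label{eq-one-scale}
\max_{j<r}|\partial_x^jy_\varphi(x_0)|\leq C\epsilon^{-N_1}\W,\qquad N_1:=6(Nr+k+r).
\end{equation}
The constant and the threshold on $\epsilon$ depend on $\sigma$, but $N_1$ does not.

\step{4}{Conclusion} Let $k_1=2N_1+2$, and let $\varphi\in C_c^\infty(0,T)$ satisfy $\|\varphi\|_{H^{k_1}}\leq1$. Fix $\epsilon_0$ small. We decompose $\varphi$ by Lemma~\ref{lem-decomp} and apply \eqref{eq-one-scale} to each term. Since $y$ is smooth, convergence of the series in $L^2$ is enough, and
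\[
\max_{j<r}|\partial_x^jy_\varphi(x_0)|\leq C\Big(\epsilon_0^{-N_1}+\sum_{l\geq0}(2^{-l}\epsilon_0)^{k_1/2-N_1}\Big)\W\leq C\W.\qedhere
\]
\end{proof}

\subsection{The critical time}
We now separate the parabolic and hyperbolic parts of the Cauchy data. The next lemma bounds the trace of order $2d_\p$ of a parabolic solution by the traces of lower order. It uses one time derivative fewer than a hyperbolic solution would require.

\begin{lemma}\label{lem-sep}
Let $n_0$ be large enough. For every integer $\lambda\geq2d_\p$, every $x_0\in\T$ and every elementary solution $z$ of \eqref{eq-adj},
\[
\|\partial_x^{2d_\p}z^\p(\cdot,x_0)\|_{H^{-\lambda}(0,T)}\leq C\sum_{j<2d_\p}\|\partial_x^jz^\p(\cdot,x_0)\|_{H^{-\lambda+2d_\p-j-1}(0,T)}+C\|z^\p(T/4)\|_{L^2}.
\]
\end{lemma}
\begin{proof}
\step{1}{Factorization for large $\tau$} The function $\tau^{-r}p(\tau,\tau\zeta)$ is a polynomial in $(1/\tau,\zeta)$. By \eqref{eq-principal}, its value at $\tau=\infty$ is $\det(D)\zeta^{2d_\p}\det(I-\iu\zeta A')$, which vanishes to order exactly $2d_\p$ at $\zeta=0$. The Weierstrass preparation theorem at $(1/\tau,\zeta)=(0,0)$ gives $R,\eta>0$ such that, for $|\tau|>R$ and $|\xi|<\eta|\tau|$,
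\[
p(\tau,\xi)=p_1(\tau,\xi)\Big(\xi^{2d_\p}+\sum_{j<2d_\p}b_j(\tau)\xi^j\Big).
\]
Here $p_1$ is holomorphic and does not vanish, and $b_j$ is holomorphic for $|\tau|>R$. Since the lower coefficients of a Weierstrass polynomial vanish at the base point, $b_j(\tau)=O(|\tau|^{2d_\p-j-1})$.

Let $L^\p(n)$ be the restriction of $L(n)$ to $\range P^\p(n)$. By \eqref{eq-dissip}, its eigenvalues have real part at most $-c_\p n^2$. We choose $n_0$ so that $c_\p n^2>\max(4R,|n|/\eta)$ for $|n|>n_0$. Then $p_1(L^\p(n),n)$ is defined by the holomorphic functional calculus, and it is invertible. As $p(L^\p(n),n)=0$, we get
\begin{equation}\label{eq-par-factor}
n^{2d_\p}I+\sum_{j<2d_\p}n^jb_j(L^\p(n))=0.
\end{equation}

\step{2}{The nonlocal terms} Let $\pi_j$ be the polynomial part of the Laurent series of $b_j$, so that $\deg\pi_j\leq2d_\p-j-1$. For $|\tau|>2R$,
\[
b_j(\tau)=\pi_j(\tau)+\frac1{2\pi\iu}\oint_{|\zeta|=2R}\frac{b_j(\zeta)}{\tau-\zeta}\diff\zeta.
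\]
Define $v_{j,\zeta}$ by $c_n(v_{j,\zeta}(t))=n^j(L^\p(n)-\zeta)^{-1}c_n(z^\p(t))$. Then \eqref{eq-par-factor} reads
\begin{equation}\label{eq-volterra}
D_x^{2d_\p}z^\p=-\sum_{j<2d_\p}\Big(\pi_j(\partial_t)D_x^jz^\p+\frac1{2\pi\iu}\oint_{|\zeta|=2R}b_j(\zeta)v_{j,\zeta}\diff\zeta\Big).
\end{equation}
The terms containing $\pi_j$ satisfy the required bound.

Let $v=v_{j,\zeta}(\cdot,x_0)$, so that $v'-\zeta v=D_x^jz^\p(\cdot,x_0)$. By \eqref{eq-dissip}, the resolvents $(L^\p(n)-\zeta)^{-1}$ are uniformly bounded, and $|v|\leq C\|z^\p(T/4)\|_{L^2}$ on $[T/2,T]$. Fix $\chi\in C_c^\infty(T/2,T)$ with integral $1$. Given $\varphi\in C_c^\infty(0,T)$, set
\[
\alpha=\int_0^T\eu^{\zeta t}\varphi(t)\diff t,\qquad
\psi(t)=-\eu^{-\zeta t}\int_0^t\big(\eu^{\zeta t'}\varphi(t')-\alpha\chi(t')\big)\diff t'.
\]
Then $\psi\in C_c^\infty(0,T)$, $|\alpha|+\|\psi\|_{H^\lambda}\leq C\|\varphi\|_{H^\lambda}$, and $\int v\varphi=\int(v'-\zeta v)\psi+\alpha\int\eu^{-\zeta t}\chi v$. Therefore, uniformly for $|\zeta|=2R$,
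\[
\|v\|_{H^{-\lambda}(0,T)}\leq C\|\partial_x^jz^\p(\cdot,x_0)\|_{H^{-\lambda}(0,T)}+C\|z^\p(T/4)\|_{L^2}.
\]
With \eqref{eq-volterra}, this proves the lemma.
\end{proof}

\begin{prop}\label{prop-crit}
Assume \eqref{Geo} and $T=T^*>0$. For every $k\in\N$, there is an integer $s\geq k$ such that
\begin{equation}\label{eq-crit}
\|g^\h(0)\|_{H^{-s}}\leq C\mathcal R,\qquad\mathcal R:=\|y\|_k+\|g^\h(0)\|_{H^{-s-1/4}}+\|g^0(0)\|_{L^2}.
\end{equation}
\end{prop}
\begin{proof}
\step{1}{Cutting the torus} We construct a finite set $\Sigma$ of points of finite type that cuts $\T$ into arcs of length at most $\ell(\omega)$. The lengths of the gaps are summable, so the gaps that are not longest have length at most some $\ell'\in[0,\ell(\omega))$. Let $\eta=(\ell(\omega)-\ell')/2$. The Lebesgue density points of $\omega$ are of finite type, and they form a dense subset of $F$. We choose finitely many of them, so that every point of $F$ is at distance less than $\eta$ from a chosen point. Adding the endpoints of the longest gaps, we obtain $\Sigma$.

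A component $(a,b)$ of $\T\setminus\Sigma$ is either a longest gap, or is disjoint from all longest gaps. In the second case, $(a+\eta,b-\eta)$ does not meet $F$, so $b-a\leq\ell'+2\eta=\ell(\omega)$.

\step{2}{Choice of the exponents} For $\mu\in\Sp(A')$, consider the elementary solution
\[
z=\Delta(D_x)\prod_{\nu\in\Sp(A')\setminus\{\mu\}}(\partial_t-\nu\partial_x)\,g.
\]
The operator $g\mapsto\partial_x^{2d_\p}z$ has order $\delta:=2d_\p+\deg\Delta+\#\Sp(A')-1$. By \eqref{eq-bezout}, $\Delta(D_x)g=\sum_jQ_j(D_x)\partial_t^jy$, so $z$ is obtained from $y$ by a differential operator. By Proposition~\ref{prop-trace}, there is $\lambda_0\in\N$ such that, for \emph{every} $\sigma\geq k$,
\begin{equation}\label{eq-z}
\|\partial_x^jz(\cdot,x_0)\|_{H^{-\lambda_0}(0,T)}\leq C\,\W_{k,\sigma}(g)\qquad(j\leq2d_\p,\ x_0\in\Sigma,\ \mu\in\Sp(A')).
\end{equation}
We fix $\lambda=\max(\lambda_0+2d_\p,\delta+k)$, then $s=\lambda-\delta$, and finally $\sigma=s+1$. With this choice, $\W_{k,\sigma}(g)\leq\mathcal R$.

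\step{3}{Removing the parabolic part} Let $x_0\in\Sigma$ and $j<2d_\p$. The operator $g\mapsto\partial_x^jz$ has order $\delta-2d_\p+j$. By \eqref{eq-hyp-bounds},
\[
\|\partial_x^jz^\h(\cdot,x_0)\|_{H^{-\lambda+2d_\p-j-1}(0,T)}\leq C\|g^\h(0)\|_{H^{\delta-\lambda-1/4}}\leq C\mathcal R.
\]
By \eqref{eq-z}, the same bound holds for $z^\p=z-z^\h-z^0$. Moreover, $\|z^\p(T/4)\|_{L^2}\leq C\mathcal R$ by \eqref{eq-par-W}. Lemma~\ref{lem-sep} thus bounds $\partial_x^{2d_\p}z^\p(\cdot,x_0)$ by $C\mathcal R$ in $H^{-\lambda}(0,T)$. Using \eqref{eq-z} again, we obtain
\begin{equation}\label{eq-zh}
\|\partial_x^{2d_\p}z^\h(\cdot,x_0)\|_{H^{-\lambda}(0,T)}\leq C\mathcal R.
\end{equation}

\step{4}{Isolating one speed} By \eqref{eq-hyp}, $c_n(\partial_x^{2d_\p}z^\h(t))=\sum_{\mu'}\eu^{\iu\mu'nt}\Phi_{\mu',n}(t)c_n(g_{\mu'}(0))$, where
\[
\Phi_{\mu',n}(t)=(\iu n)^{2d_\p}\Delta(n)\,\eu^{tR_{\mu'}(n)}\prod_{\nu\neq\mu}\big(\iu(\mu'-\nu)n+R_{\mu'}(n)\big).
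\]
In $C^\lambda([0,T])$, we have $\Phi_{\mu',n}=O(|n|^{\delta-1})$ if $\mu'\neq\mu$. We also have $\Phi_{\mu,n}=\gamma n^\delta\eu^{tR_\mu(\infty)}+O(|n|^{\delta-1})$, with a scalar $\gamma\neq0$. Set $w_\mu=D_x^\delta g_\mu(0)$. By Lemma~\ref{lem-hyp},
\[
\big\|\partial_x^{2d_\p}z^\h(t,x_0)-\gamma\eu^{tR_\mu(\infty)}w_\mu(x_0+\mu t)\big\|_{H^{-\lambda}(0,T)}\leq C\|g^\h(0)\|_{H^{\delta-\lambda-1/4}}\leq C\mathcal R.
\]
With \eqref{eq-zh}, this gives $\|w_\mu\|_{H^{-\lambda}(I)}\leq C\mathcal R$, where $I$ is the open interval with endpoints $x_0$ and $x_0+\mu T$. Since $|\mu|T\geq\ell(\omega)$, every component of $\T\setminus\Sigma$ lies in such an interval: take for $x_0$ its left endpoint if $\mu>0$, and its right endpoint if $\mu<0$.

\step{5}{Conclusion} By matching the derivatives of order less than $\lambda$ on $\Sigma$, we can split any $\varphi\in H^\lambda(\T)$, linearly and continuously, into two terms. The first lies in a fixed finite-dimensional subspace of $C^\infty(\T)$. The second belongs to $H^\lambda_0(I)$ on each component $I$ of $\T\setminus\Sigma$. By duality,
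\[
\|w_\mu\|_{H^{-\lambda}(\T)}\leq C\sum_I\|w_\mu\|_{H^{-\lambda}(I)}+C\|w_\mu\|_{H^{-\lambda-1}(\T)}\leq C\mathcal R.
\]
The left-hand side is equivalent to $\|g_\mu(0)\|_{H^{-s}}$. Summing over $\mu$ gives \eqref{eq-crit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-crit}, (a)$\Rightarrow$(b)$\Rightarrow$(c)]
Inequality \eqref{eq-crit} is \eqref{eq-relaxed} for the norms $|v|_n=|n|^{-s}|v|$. Lemma~\ref{lem-compact} gives $\NC(T^*,s,k)$. Statement (c) is the case $k=0$.
\end{proof}

\begin{remark}\label{rk-codim}
Proposition~\ref{prop-crit} does not use \eqref{Alg}. Let $\Pi_N$ be the projection on the modes $|n|\leq N$. For $N$ large, the modes $|n|>N$ of $g^\h(0)$ in $\mathcal R$ are absorbed by the left-hand side of \eqref{eq-crit}. The remaining modes of $g^\h(0)$, and $g^0(0)$, are linear functions of $\Pi_Ng(T)$. With \eqref{eq-par-W}, we get
\[
\|g(T)\|_{H^{-s}}\leq C\big(\|y\|_k+\|\Pi_Ng(T)\|_{L^2}\big).
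\]
By duality, under \eqref{Kal} and \eqref{Geo} alone, every $f_0\in H^s(\T)^d$ becomes null-controllable in time $T^*$ after subtracting a trigonometric polynomial of degree at most $N$.
\end{remark}

\begin{remark}\label{rk-E}
As in \cite[\S3.2]{KL}, we can allow the Kalman condition to fail at finitely many frequencies. The positive part of Theorem~\ref{th-large} and the implication (a)$\Rightarrow$(b) then hold for the data $f_0\in H^s(\T)^d$ such that $c_n(f_0)\in\range[B_n|M]$ for every $n$.

Indeed, take $n_0$ larger than the moduli of the exceptional frequencies. Apart from Lemma~\ref{lem-kal}, which still applies, we used \eqref{Kal} only after \eqref{eq-uc-end}. The space $\ker[B_n|M]^*$ is invariant under $L(n)$. So Lemma~\ref{lem-compact} proves \eqref{eq-obs} for the solutions with $c_n(g(0))\perp\ker[B_n|M]^*$ for all $n$. The solutions with $c_n(g(0))\in\ker[B_n|M]^*$ for all $n$ contribute neither to $y$ nor to $\langle f_0,g(T)\rangle$. Hence $|\langle f_0,g(T)\rangle|\leq C\|f_0\|_{H^s}\|y\|_k$ for every elementary $g$, and the Riesz representation theorem provides the control through \eqref{eq-dual}.
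\end{remark}

\section{Necessary conditions at the critical time}\label{sec-neg}
\subsection{The control region cannot be too thin near a longest gap}
As in \cite[\S3]{BKL20} and \cite[\S4.2]{KL}, we test the observability inequality on solutions concentrated along a characteristic. Here we keep track of their width.

\begin{proof}[Proof of Theorem~\ref{th-geo}]
\step{1}{Construction of the test solutions} Let $\mu\in\Sp(A')$ with $|\mu|=\mu_*$, and let $v\neq0$ with $P_\mu(\infty)v=v$. Fix a nonzero $\rho\in C_c^\infty(0,1)$. For small $h>0$, let $\rho_h$ be the periodization of $\rho((x-x_h)/h)$, where $x_h$ is chosen below. Let $g_h$ be the smooth solution of \eqref{eq-adj} with no mode $|n|\leq n_0$ and with
\[
c_n(g_h(t))=c_n(\rho_h)\,n^{s+1}\eu^{\iu\mu nt}\eu^{tR_\mu(n)}P_\mu(n)v,\qquad|n|>n_0.
\]
For small $h$,
\begin{equation}\label{eq-lower}
\|g_h(T)\|_{H^{-s}}^2\geq c\|\rho_h'\|_{L^2}^2-C\|\rho_h\|_{L^2}^2\geq ch^{-1}.
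\end{equation}
Uniformly for $t\in[0,T]$, we have $n^{s+1}\eu^{tR_\mu(n)}P_\mu(n)v=\sum_{j=0}^{s+1}v_j(t)n^j+O(1/|n|)$, with bounded functions $v_j$. Hence
\[
g_h(t,x)=\sum_{j=0}^{s+1}v_j(t)(D_x^j\rho_h)(x+\mu t)+e_h(t,x),\qquad\|e_h(t)\|_{L^2}^2\leq C\|\rho_h\|_{L^2}^2\leq Ch.
\]
The sum is $O(h^{-s-1})$. It is supported in an interval of length $h$ that moves at speed $\mu_*$. During $[0,T]$, this interval sweeps an interval $I_h$ of length $\mu_*T+h$, which we can place anywhere by the choice of $x_h$.

\step{2}{Conclusion} Let $(a,b)$ be a longest gap. If $T<T^*$, we place $I_h$ inside $(a,b)$. Then \eqref{eq-obs} and \eqref{eq-lower} give $ch^{-1}\leq Ch$, which is false for small $h$.

If $T=T^*$, we take $I_h=[a-h,b]$. The moving interval meets $(a-h,a)$ during a time at most $h/\mu_*$. Now \eqref{eq-obs} and \eqref{eq-lower} give
\[
ch^{-1}\leq Ch\cdot h^{-2s-2}\,|\omega\cap(a-h,a)|+Ch.
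\]
So $|\omega\cap(a-h,a)|\geq ch^{2s}$ for small $h$, which is impossible if $s=0$. The choice $I_h=[a,b+h]$ gives the same bound at $b$.
\end{proof}

\subsection{A slow factor is an obstruction}
A slow factor yields a solution whose observation focuses at the middle of a longest gap at time $T^*/2$. Factors of degree one correspond to pure transport solutions, which are discussed in \cite[Appendix~A]{BKL20}. Irreducible slow factors of higher degree, such as the Klein--Gordon polynomial $\tau^2+\mu_*^2\xi^2+1$, have the same effect.

\begin{prop}\label{prop-slow}
Let $T=T^*>0$. Assume that \eqref{Kal} holds and \eqref{Alg} fails. There are $k\in\N$ and a trigonometric polynomial $f_0$ that no control in $H^k_0(0,T;L^2(\omega))^m$ steers to $0$ in time $T$. If $m=1$, one can take $k=0$.
\end{prop}
\begin{proof}
\step{1}{A scalar solution} Let $q$ be a slow factor of $p$. It is monic in $\tau$, and its roots are $\pm\iu\mu_*\xi+o(|\xi|)$. They are eigenvalues of $L(\xi)$, so by Proposition~\ref{prop-spec} they are $\pm\iu\mu_*\xi+O(1)$, uniformly for $\xi\in\CC$. Set
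\[
z(t,\xi)=\frac1{2\pi\iu}\oint\frac{\eu^{t\tau}}{q(\tau,\xi)}\diff\tau,
\]
where the contour surrounds all the roots. This function is entire in $\xi$, and $z(\cdot,\xi)$ is a nonzero solution of $q(\partial_t,\xi)z=0$. We may integrate over the boundary of the union of the unit discs centred at the roots, where $|q|\geq1$. This gives
\begin{equation}\label{eq-PW}
|\partial_t^jz(t,\xi)|\leq C_j(1+|\xi|)^j\eu^{\mu_*|t||\Im\xi|},\qquad|t|\leq T.
\end{equation}
Recall the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Hormander}: an entire function bounded by $C(1+|\xi|)^N\eu^{R|\Im\xi|}$ is the Fourier transform of a distribution supported in $[-R,R]$. By periodization, its values at the integers are the Fourier coefficients of a distribution on $\T$ supported in $[-R,R]+2\pi\Z$.

\step{2}{A solution of the adjoint system} Let $x_*$ be the midpoint of a longest gap. We construct a nonzero solution $G$ of \eqref{eq-adj} whose Fourier coefficients grow polynomially, uniformly on $[0,T]$, and such that, for some $k\in\N$,
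\begin{equation}\label{eq-G}
\operatorname{supp}M^*G(t)\subset\{|x-x_*|\leq\mu_*|t-T/2|\},\qquad|c_n(M^*G(t))|\leq C(1+|n|)^k.
\end{equation}
It has the form $c_n(G(t))=\eu^{-\iu nx_*}\eu^{(t-T/2)L(n)}V_n$.

For general $m$, note that $\det q(L(\xi),\xi)=0$ for all $\xi$. So there is a polynomial vector $V\neq0$ with $q(L(\xi),\xi)V(\xi)=0$. Dividing $q(\tau,\xi)I-q(L(\xi),\xi)$ by $\tau I-L(\xi)$, we find a polynomial vector $U$ such that $q(\tau,\xi)V(\xi)=(\tau I-L(\xi))U(\tau,\xi)$. Cauchy's formula gives $\eu^{tL(\xi)}V(\xi)=U(\partial_t,\xi)z(t,\xi)$. With $V_n=V(n)$, \eqref{eq-G} follows from \eqref{eq-PW}.

If $m=1$, we make another choice. The matrix $[B_n|M]^*$ is square and invertible, and we define $V_n$ by $M^*L(n)^jV_n=\partial_t^jz(0,n)$ for $j<d$. Then $M^*\eu^{tL(n)}V_n=z(t,n)$, since both sides are annihilated by $p(\partial_t,n)$ and have the same Cauchy data. Polynomial growth follows from \eqref{eq-kal-loss} and \eqref{eq-PW}, and \eqref{eq-G} holds with $k=0$.

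\step{3}{Conclusion} Let $G_\eta$ be the convolution of $G$ in $x$ with a standard mollifier supported in $[-\eta,\eta]$. It is a smooth solution of \eqref{eq-adj}, and $\|M^*G_\eta(t)\|_{L^2}^2\leq C\eta^{-2k-1}$. By \eqref{eq-G}, $M^*G_\eta(t)$ vanishes almost everywhere on $\omega$, unless $t$ belongs to $I_\eta=[0,\eta/\mu_*]\cup[T-\eta/\mu_*,T]$.

Suppose that $u\in H^k_0(0,T;L^2(\omega))^m$ steers a trigonometric polynomial $f_0$ to $0$. By \eqref{eq-dual} and Poincar\'e's inequality on the two components of $I_\eta$,
\[
|\langle f_0,G_\eta(T)\rangle|\leq C\eta^{-k}\|u\|_{L^2(I_\eta\times\omega)}\leq C\|\partial_t^ku\|_{L^2(I_\eta\times\omega)}.
\]
Letting $\eta\to0$ gives $\langle f_0,G(T)\rangle=0$. Since $G(T)\neq0$, this fails for some trigonometric polynomial $f_0$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th-crit}]
Assume (c). Then \eqref{Kal} holds by Section~\ref{sec-prelim}, and \eqref{Geo} holds by Theorem~\ref{th-geo}. If moreover (b) holds, or if $m=1$, Proposition~\ref{prop-slow} shows that \eqref{Alg} holds.
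\end{proof}

\section{Systems of two equations}\label{sec-two}
\subsection{The algebraic condition and two models}
Let $d_\h=d_\p=1$, so that $D>0$ is a number, and write
\[
A=\begin{pmatrix}a'&a_{12}\\a_{21}&a_{22}\end{pmatrix},\qquad K=\begin{pmatrix}k_{11}&k_{12}\\k_{21}&k_{22}\end{pmatrix},\qquad a'\neq0.
\]

\begin{prop}\label{prop-2x2}
Let $\gamma=a_{12}a_{21}/D$. Condition \eqref{Alg} fails if and only if
\begin{equation}\label{eq-2x2}
a_{12}k_{21}+a_{21}k_{12}=\gamma(a'-a_{22})\quad\text{and}\quad k_{12}k_{21}=\gamma(\gamma+k_{11}-k_{22}).
\end{equation}
\end{prop}
\begin{proof}
The principal part of $\det(\tau I-B_\xi)$ is $D\xi^2(\tau+\iu a'\xi)$. So a slow factor must be $\tau+\iu a'\xi+k_{11}+\beta$ for some $\beta\in\CC$. This polynomial is a factor if and only if, identically in $\xi$,
\[
-\beta\big(D\xi^2+\iu(a_{22}-a')\xi+k_{22}-k_{11}-\beta\big)=(\iu a_{12}\xi+k_{12})(\iu a_{21}\xi+k_{21}).
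\]
The coefficients of $\xi^2$ give $\beta=\gamma$, and the other coefficients give \eqref{eq-2x2}.
\end{proof}

In the next two examples, taken from \cite[\S1.4]{BKL20}, we assume $\ell(\omega)>0$ and \eqref{Geo}.

\paragraph{Linearized compressible Navier--Stokes system.} With $\bar\rho,b,D>0$ and $\bar v\neq0$, consider
\[
\partial_t\rho+\bar v\partial_x\rho+\bar\rho\partial_xv=0,\qquad
\partial_tv-D\partial_x^2v+\bar v\partial_xv+b\partial_x\rho=u\one_\omega.
\]
Here $K=0$ and $\gamma\neq0$, so \eqref{Alg} holds. The Kalman condition fails only at $n=0$, where $\range[B_0|M]=\{0\}\times\CC$. By Remark~\ref{rk-E}, there is $s$ such that every $(\rho_0,v_0)\in H^s(\T)^2$ with $\int_\T\rho_0=0$ is steered to $0$ by an $L^2$ control in time exactly $\ell(\omega)/|\bar v|$.

\paragraph{Structurally damped wave equation with a moving control.} Let $b\in\R$ and $c\neq0$. Consider the operator $\partial_t^2w-\partial_x^2w-\partial_t\partial_x^2w+b\partial_tw$, with a control supported in $\omega+ct$. In the moving frame, the pair $(\partial_tw-\partial_x^2w+(b-1)w,\ w)$ solves \eqref{Syst} with
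\[
D=1,\qquad A=-cI,\qquad K=\begin{pmatrix}1&1-b\\-1&b-1\end{pmatrix},\qquad M=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Condition \eqref{Kal} holds, and \eqref{eq-2x2} reduces to $b=1$. By Theorem~\ref{th-crit}, all sufficiently regular data are null-controllable by $L^2$ controls in time $\ell(\omega)/|c|$ if and only if $b\neq1$.

\subsection{Two controls and a slow factor}
We finally show that (c) does not imply (a) in Theorem~\ref{th-crit} when $m=2$. Let $0<\ell<2\pi$, $\omega=\T\setminus[0,\ell]$ and $\alpha\in\R$. Consider, with $T=T^*=\ell$,
\begin{equation}\label{eq-example}
\partial_tf_1+\partial_xf_1=\alpha f_2+u_1\one_\omega,\qquad\partial_tf_2-\partial_x^2f_2=u_2\one_\omega.
\end{equation}
For every $\alpha$, conditions \eqref{Kal} and \eqref{Geo} hold, and $\det(\tau I-B_\xi)=(\tau+\iu\xi)(\tau+\xi^2)$ has a slow factor.

\begin{prop}\label{prop-two-controls}
If $\alpha\neq0$, system \eqref{eq-example} satisfies $\NC(T^*,1,0)$. If $\alpha=0$, it satisfies $\NC(T^*,s,0)$ for no $s$.
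\end{prop}
\begin{proof}
\step{1}{The transport equation} Set $H(x)=f_1(0,x)+\alpha\int_0^Tf_2(t,x+t)\diff t$. Then $f_1(T)=0$ means that $\int_0^T(u_1\one_\omega)(t,x+t)\diff t=-H(x)$ for almost every $x$. The characteristic issued from $x\in(-\pi,\pi)$ spends the time $\theta(x)=\min(|x|,\ell,2\pi-\ell)$ in $\omega$. Hence a suitable $u_1\in L^2$ exists if and only if $\int_\T|H|^2/\theta<\infty$. Necessity follows from the Cauchy--Schwarz inequality, and sufficiency from the choice $u_1(t,x+t)=-H(x)/\theta(x)$. If $\alpha=0$, the condition fails for $f_1(0,\cdot)=1$.

\step{2}{Use of the coupling} Let $\alpha\neq0$ and $f_0\in H^1(\T)^2$. Choose a null-control $u_2\in L^2$ for the heat equation \cite{LR95}. Then $f_2\in L^2(0,T;H^1(\T))$, so $H\in H^1(\T)$ and $|H(x)-H(0)|^2\leq C|x|$. It therefore suffices to modify $u_2$ so that $H(0)=0$.

Let $\beta\geq0$ be a nonzero Gevrey function of order $3/2$ with compact support in $(0,T)$. The classical series
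\[
\Phi(t,x)=\eu^{-(x-t)/2-t/4}\sum_{j\geq0}\beta^{(j)}(t)\frac{(x-t)^{2j}}{(2j)!}
\]
defines a smooth solution of the heat equation on $\R^2$ that vanishes for $t\notin(0,T)$. Let $\chi$ be a cutoff equal to $1$ near $[0,\ell]$ and supported in an interval of length less than $2\pi$. Then $\chi(x)\Phi(t,x)$ solves the heat equation on $\T$ with a smooth source supported in $\omega$, and it vanishes at times $0$ and $T$. Since $\int_0^T\Phi(t,t)\diff t>0$, adding a suitable multiple of $\chi\Phi$ to $f_2$ gives $H(0)=0$.
\end{proof}

\appendix
\section{A decomposition of test functions}\label{app}
The notion of $\epsilon$-regular function is defined in \eqref{eq-regular}. Cutoffs that obey geometric bounds up to a large finite order are classical in analytic regularity theory; see \cite[\S8.4]{Hormander}.

\begin{lemma}\label{lem-decomp}
Let $k_1\geq1$ be an integer. There is $C_*>0$ such that the following holds for every small enough $\epsilon_0>0$, with $\epsilon_l=2^{-l}\epsilon_0$. Every $\varphi\in C_c^\infty(0,T)$ with $\|\varphi\|_{H^{k_1}}\leq1$ can be written as
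\[
\varphi=C_*\Big(\psi_*+\sum_{l\geq0}\epsilon_l^{k_1/2}\psi_l\Big)\quad\text{in }L^2(0,T),
\]
where $\psi_*$ is $\epsilon_0$-regular and $\psi_l$ is $\epsilon_l$-regular.
\end{lemma}
\begin{proof}
The function $\exp(-1/(1-t^2))\one_{|t|<1}$ is Gevrey of order $2$, and its moment matrices are positive definite. Multiplying it by a suitable polynomial, we obtain a smooth function $\rho$ supported in $[-1,1]$ such that
\[
\int\rho=1,\qquad\int t^j\rho=0\quad(1\leq j<k_1),\qquad\|\rho^{(i)}\|_{L^1}\leq(Ci^2)^i\quad(i\geq1).
\]
Extend $\varphi$ by zero. Set $\rho_\epsilon(t)=\epsilon^{-1}\rho(t/\epsilon)$ and $\varphi_\epsilon=\rho_\epsilon*(\one_{(4\epsilon,T-4\epsilon)}\varphi)$, which is supported in $[3\epsilon,T-3\epsilon]$.

The vanishing moments give $\|\varphi-\rho_\epsilon*\varphi\|_{L^2}\leq C\epsilon^{k_1}$. Poincar\'e's inequality gives the same bound for the $L^2$ norm of $\varphi$ on $(0,4\epsilon)\cup(T-4\epsilon,T)$. Hence $\|\varphi-\varphi_\epsilon\|_{L^2}\leq C\epsilon^{k_1}$, and $\chi_\epsilon:=\varphi_{\epsilon/2}-\varphi_\epsilon$ satisfies $\|\chi_\epsilon\|_{L^2}\leq C\epsilon^{k_1}$. For small $\epsilon$ and $1\leq i\leq4\epsilon^{-2}$, we also have
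\[
\|\varphi_\epsilon^{(i)}\|_{L^2}+\|\chi_\epsilon^{(i)}\|_{L^2}\leq(Ci^2/\epsilon)^i\leq\epsilon^{-6i}.
\]
Integrating by parts, we get for $0\leq i\leq2\epsilon^{-2}$
\[
\|\chi_\epsilon^{(i)}\|_{L^2}^2\leq\|\chi_\epsilon\|_{L^2}\|\chi_\epsilon^{(2i)}\|_{L^2}\leq C\epsilon^{k_1}\epsilon^{-12i}.
\]
For $C_*$ large, the functions $C_*^{-1}\varphi_\epsilon$ and $C_*^{-1}\epsilon^{-k_1/2}\chi_\epsilon$ are thus $\epsilon$-regular. The lemma follows from the telescoping sum $\varphi=\varphi_{\epsilon_0}+\sum_{l\geq0}\chi_{\epsilon_l}$.
\end{proof}

\end{document}
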